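\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[text={6.5in,9.3in},centering]{geometry}
\usepackage{hyperref}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Existence and Uniqueness of the Optimal Membrane:\\
A Short Proof Without Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider the energy of the Dirichlet problem $-\Delta u+gu=f$ in
  a bounded domain, as $g$ ranges over the rearrangements of a
  function with values in $[0,1]$. The force $f\in L^2$ is
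  non-negative, is not identically zero, and dominates the solution
  corresponding to $g=0$. Emamizadeh, Farjudian, Liu and Marras proved
  that the energy then has exactly one minimizer, and that this
  minimizer is a non-decreasing function of its own state. We give a
  short proof of their theorem. The optimal state is found first, by
  one unconstrained minimization in $H^1_0$, and the optimal $g$ is
  read off from it. We use neither the weak closure of the
  rearrangement class, nor any continuity, convexity or
  differentiability of the energy with respect to $g$.
\end{abstract}

\begin{description}
\item[Key Words:] Rearrangement class, Optimal potential, Membrane,
  Direct method, Uniqueness.
\item[Mathematics Subject Classification:] 49J20, 35J20, 35J25.
\end{description}

\section{Introduction}

Let $D\subseteq\RR^N$, $N\ge2$, be a bounded connected open set, and
let $f\in L^2(D)$ be non-negative and not identically zero. For each
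non-negative $g\in L^\infty(D)$, the boundary value problem
\begin{equation}\label{eq:bvp}
  \begin{cases}
    -\Delta u+gu=f & \text{in } D,\\
    u=0 & \text{on } \partial D
  \end{cases}
\end{equation}
has a unique weak solution $u_g\in H^1_0(D)$, called the \emph{state}
of $g$. One may think of $u_g$ as the deflection, under the force $f$,
of a membrane with fixed edge whose materials are laid out according
to $g$. The smaller the \emph{energy}
\begin{equation}\label{eq:energy}
  \Phi(g):=\int_D fu_g\md x=\int_D\big(|\nabla u_g|^2+gu_g^2\big)\md x,
\end{equation}
the more robust the membrane. Prescribing the amount of each material
confines $g$ to the class $\cR$ of rearrangements of a given
measurable function $g_0:D\to[0,1]$ (Definition~\ref{def:class}). This
leads to the design problem
\begin{equation}\label{eq:problem}
  \inf_{g\in\cR}\Phi(g).
\end{equation}

Suppose that $f$ dominates the state of $g=0$; this is assumption
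{\bf A1} of Section~\ref{sec:optimal}. The main theorem of Emamizadeh,
Farjudian, Liu and Marras~\cite[Theorem~3.4]{EFLM} says that
\eqref{eq:problem} then has a unique solution $\hat g$, and that
$\hat g=\psi(u_{\hat g})$ for a non-decreasing function $\psi$. Our
purpose is to give a simpler proof of this theorem.

\begin{remark}
  The condition $f\not\equiv0$ is tacit in \cite[Theorem~3.4]{EFLM}.
  It is needed for uniqueness, since $f\equiv0$ gives $\Phi\equiv0$.
\end{remark}

\subsection{Approach and contributions}

In general $\cR$ is neither convex nor weakly closed. The proof
in~\cite{EFLM} therefore minimizes $\Phi$ over the weak closure
$\overline{\cR}$, after showing that $\Phi$ is weakly continuous,
strictly convex and directionally differentiable there. To return to
$\cR$, it compares supports, constructs $\psi$ on the support of the
relaxed minimizer, and extends $\psi$ by an exchange argument with a
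measure preserving bijection. It also draws on Burton's
theory~\cite{Burton87,Burton89} for the convexity of $\overline{\cR}$,
for its description by integral inequalities, and for uniqueness of
maximizers of linear functionals on it.

We need none of these steps, because we look for the state rather than
the coefficient. The proof has three parts.
\begin{enumerate}[(1)]
\item Under {\bf A1}, and for every $0\le g\le1$, all level sets of
  $u_g$ are null in the whole of $D$.
\item An explicit functional on $H^1_0(D)$ has a minimizer $u$. Its
  first variation, together with (1), shows that $u$ is the state of
  \[
    \hat g(x)=g_0^\Delta\big(|\{u>u(x)\}|\big),
  \]
  where $g_0^\Delta$ is the decreasing rearrangement of $g_0$.
\item By (1), this function belongs to $\cR$. Expanding a square shows
  that every other element of $\cR$ has larger energy.
\end{enumerate}
No theorem about rearrangements is quoted. Apart from basic measure
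theory and Sobolev space theory, we use only the two textbook facts in
Lemma~\ref{lem:facts}.

\begin{remark}
  In~\cite{EFLM} the domain is smooth and $N\in\{2,3\}$. Neither
  restriction plays a role here. The proof also gives a formula for
  $\psi$ and a lower bound for $\Phi(h)-\Phi(\hat g)$, $h\in\cR$.
\end{remark}

\subsection{Related work}

Henrot and Maillot~\cite{HM} treated \eqref{eq:problem} when $g_0$ is
a characteristic function. For general $g_0$, the only earlier proof
we know of is the one in~\cite{EFLM}. Relaxation to $\overline{\cR}$
also underlies recent work on related problems, such as~\cite{QWZ}.

The ideas that we combine have precedents. Part (1) refines
\cite[Lemma~3.2]{EFLM}, which excludes flat sections on $\{g>0\}$, and
it rests on the same comparison with the state of $g=0$. Recovering an
optimal potential from an auxiliary problem for the state is the
method of Buttazzo, Gerolin, Ruffini and Velichkov
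\cite[Propositions~3.6 and~3.9]{BGRV}, who follow
Egnell~\cite{Egnell}. Their admissible sets are convex, being given by
$g\ge0$ and $\int_D g^p\md x\le1$ with $p\ge1$. Equations containing
$|\{u>u(x)\}|$, and functionals built from the rearrangement of the
unknown, are familiar from the Grad--Mercier model in plasma physics;
see Mossino and Temam~\cite{MT}. For that model, Ashby and
Pryer~\cite[Lemma~5.9]{AP} prove a discrete relative of our
inequality~\eqref{eq:tangent}. Finally, part (3) includes short proofs
of two classical facts: the construction of a rearrangement ordered
like a given function (cf.~\cite[Lemma~2.9]{Burton89}), and the
bathtub principle \cite[Theorem~1.14]{LL}. Our contribution is to show
that the auxiliary problem leads directly to an element of the
non-convex class $\cR$, so that relaxation can be dispensed with.

\subsection{Structure of the paper}

\begin{itemize}
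\item Section~\ref{sec:prelim} fixes notation and states the two
  elliptic facts that we quote.
\item Section~\ref{sec:optimal} states the theorem and carries out
  parts (1) and (3).
\item Section~\ref{sec:proof} carries out part (2).
\item Section~\ref{sec:conclusion} comments on the role of the
  hypotheses.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $|E|$ for Lebesgue measure, $\chi_E$ for the characteristic
function of $E$, and $t^\pm:=\max\{\pm t,0\}$. Functions on $D$ that
agree almost everywhere are identified. For a measurable $v:D\to\RR$,
the distribution function
\[
  \lambda_v(t):=|\{x\in D: v(x)>t\}|,\qquad t\in\RR,
\]
is non-increasing and right-continuous. It is continuous if every
level set $\{v=c\}$ is null.

\begin{definition}\label{def:class}
  The class $\cR$ consists of the measurable $g:D\to[0,\infty)$ such
  that $\lambda_g(s)=\lambda_{g_0}(s)$ for all $s\ge0$.
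\end{definition}

Using the sets $\{g\ge s\}$, as in~\cite{EFLM}, gives the same class.
Every $g\in\cR$ satisfies $0\le g\le1$.

\begin{definition}
  For $0\le a\le|D|$, let
  $g_0^\Delta(a):=\min\{s\ge0:\lambda_{g_0}(s)\le a\}$. For a
  measurable $v:D\to\RR$, let
  \[
    \psi_v(t):=g_0^\Delta(\lambda_v(t)),\qquad t\in\RR.
  \]
\end{definition}

The minimum exists because $\lambda_{g_0}$ is right-continuous and
$\lambda_{g_0}(1)=0$. Both $g_0^\Delta$ and $\psi_v$ take values in
$[0,1]$; the first is non-increasing and the second is non-decreasing.
By definition, for $s\ge0$,
\begin{equation}\label{eq:inverse}
  g_0^\Delta(a)>s\iff a<\lambda_{g_0}(s).
\end{equation}

\begin{lemma}\label{lem:facts}
  Let $w\in H^1_0(D)$ satisfy $\Delta w\in L^2(D)$.
  \begin{enumerate}[(i)]
  \item If $-\Delta w+qw\ge0$ for some non-negative
    $q\in L^\infty(D)$, then $w\ge0$. If $-\Delta w\ge0$ and
    $w\not\equiv0$, then $w>0$ a.e.\ in $D$.
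  \item For every $c\in\RR$, we have $\Delta w=0$ a.e.\ on $\{w=c\}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Item (i) consists of the weak and strong maximum principles
  \cite[Theorems~8.1 and~8.19]{GT}. For (ii), we have
  $w\in H^2_{\mathrm{loc}}(D)$ by \cite[Theorem~8.8]{GT}. The gradient
  of a Sobolev function vanishes a.e.\ on each of its level sets
  \cite[Lemma~7.7]{GT}. Apply this to $w$, and then to each
  $\partial_iw$.
\end{proof}

\section{Optimal solutions}\label{sec:optimal}

Let $v_f\in H^1_0(D)$ be the weak solution of $-\Delta v_f=f$. The
hypothesis of~\cite{EFLM} is:
\begin{center}
  \fbox{\quad{\bf A1:}\ \ $v_f\le f$ a.e.\ in $D$.\quad}
\end{center}

\subsection{Existence, uniqueness, and optimality condition}

\begin{lemma}\label{lem:flat}
  Assume {\bf A1}, and let $g:D\to[0,1]$ be measurable. Then $u_g>0$
  a.e., and $|\{u_g=c\}|=0$ for every $c\in\RR$.
\end{lemma}

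\begin{proof}
  Write $u=u_g$. Lemma~\ref{lem:facts}(i) gives $u\ge0$ and $v_f>0$.
  It also gives $u\le v_f$, since $-\Delta(v_f-u)=gu\ge0$. Let
  $L=\{u=c\}$. By Lemma~\ref{lem:facts}(ii),
  \[
    f=gu\le u\le v_f\le f\qquad\text{a.e.\ on } L.
  \]
  Thus $v_f=c$ a.e.\ on $L$, and Lemma~\ref{lem:facts}(ii), now
  applied to $v_f$, gives $f=0$ a.e.\ on $L$. But $f\ge v_f>0$ a.e.,
  so $|L|=0$. The case $c=0$ shows that $u>0$ a.e.
\end{proof}

The next lemma, proved in Section~\ref{sec:proof}, supplies the
candidate for the optimum.

\begin{lemma}\label{lem:candidate}
  Assume {\bf A1}. There is a measurable $g:D\to[0,1]$ whose state
  $u=u_g$ satisfies $g=\psi_u(u)$ a.e.\ in $D$.
\end{lemma}

\begin{theorem}\label{thm:main}
  Let $D$ be a bounded connected open set and $g_0:D\to[0,1]$ a
  measurable function. Let $f\in L^2(D)$ be non-negative, not
  identically zero, and satisfy {\bf A1}. Then \eqref{eq:problem} has
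  a unique solution $\hat g\in\cR$. With $\hat u=u_{\hat g}$, we have
  \[
    \hat g=\psi(\hat u)\quad\text{a.e.\ in } D
  \]
  for the non-decreasing function
  $\psi=g_0^\Delta\circ\lambda_{\hat u}$. Moreover,
  \begin{equation}\label{eq:gap}
    \Phi(h)-\Phi(\hat g)\ge\int_D|\nabla(u_h-\hat u)|^2\md x
    \qquad\text{for all } h\in\cR.
  \end{equation}
\end{theorem}

\begin{proof}
  Let $\hat g=\psi_{\hat u}(\hat u)$, with $\hat u=u_{\hat g}$, be
  given by Lemma~\ref{lem:candidate}. By Lemma~\ref{lem:flat},
  $\lambda_{\hat u}$ is continuous and $\lambda_{\hat u}(0)=|D|$.
  Also, $\lambda_{\hat u}(t)\to0$ as $t\to\infty$.

  Fix $s\ge0$ and put $m=\lambda_{g_0}(s)$. By \eqref{eq:inverse},
  $\{\hat g>s\}=\{\lambda_{\hat u}(\hat u)<m\}$. If $m=0$, this set is
  empty. If $m>0$, it equals $\{\hat u>c\}$, where $c\ge0$ is the
  largest number with $\lambda_{\hat u}(c)=m$. In both cases it has
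  measure $m$. Hence $\hat g\in\cR$.

  Now let $h\in\cR$. The set $\{h>s\}$ also has measure $m$, so for
  $m>0$,
  \[
    \int_D\big(\chi_{\{\hat g>s\}}-\chi_{\{h>s\}}\big)\hat u^2\md x
    =\int_D\big(\chi_{\{\hat u>c\}}-\chi_{\{h>s\}}\big)
    (\hat u^2-c^2)\md x\ge0,
  \]
  the last integrand being non-negative. For $m=0$ the left side is
  zero. Integration over $s\in(0,1)$ gives
  \begin{equation}\label{eq:bathtub}
    \int_D h\hat u^2\md x\le\int_D\hat g\hat u^2\md x.
  \end{equation}
  Put $z=u_h-\hat u$. We expand the squares below, test the equation
  for $u_h$ with $\hat u$, and use \eqref{eq:energy} and
  \eqref{eq:bathtub}:
  \begin{align*}
    \int_D\big(|\nabla z|^2+hz^2\big)\md x
    &=\Phi(h)-2\int_Df\hat u\md x
      +\int_D\big(|\nabla\hat u|^2+h\hat u^2\big)\md x\\
    &\le\Phi(h)-2\Phi(\hat g)+\Phi(\hat g).
  \end{align*}
  This proves \eqref{eq:gap}, so $\hat g$ solves \eqref{eq:problem}.
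  If $h$ is also a solution, then $u_h=\hat u$ by \eqref{eq:gap}.
  Subtracting the two state equations gives $(h-\hat g)\hat u=0$, and
  so $h=\hat g$.
\end{proof}

\section{Proof of Lemma~\ref{lem:candidate}}\label{sec:proof}

Let $\Gamma(a):=\int_0^a g_0^\Delta(\sigma)\md\sigma$ for
$0\le a\le|D|$. Define $P$ on $L^2(D)$ and $J$ on $H^1_0(D)$ by
\[
  P(v):=\int_0^\infty t\,\Gamma(\lambda_v(t))\md t,
  \qquad
  J(v):=\frac12\int_D|\nabla v|^2\md x-\int_Dfv\md x+P(v).
\]
Since $0\le\Gamma(a)\le a$, we have $0\le P(v)\le\frac12\|v\|_2^2$.

\begin{enumerate}[(i)]
\item \emph{A tangent line inequality.} As $g_0^\Delta$ is
  non-increasing, $\Gamma(b)-\Gamma(a)\le g_0^\Delta(a)(b-a)$ for all
  $a,b\in[0,|D|]$. Hence, for $v,w\in L^2(D)$,
  \begin{equation}\label{eq:tangent}
    P(v)-P(w)
    \le\int_0^\infty t\,\psi_w(t)\big(\lambda_v(t)-\lambda_w(t)\big)\md t
    =\int_D\int_{w(x)}^{v(x)}t^+\psi_w(t)\md t\md x,
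  \end{equation}
  where the equality is Fubini's theorem, and the inner integral is
  oriented.

\item \emph{$J$ has a minimizer.} Since $0\le\psi_w\le1$, the right
  side of \eqref{eq:tangent} is at most
  $\int_D(|v|+|w|)\,|v-w|\md x$. This bound is symmetric in $v$ and
  $w$, so $P$ is continuous on $L^2(D)$. By $P\ge0$ and Poincar\'e's
  inequality, a minimizing sequence for $J$ is bounded in $H^1_0(D)$.
  A subsequence converges to some $u$, weakly in $H^1_0(D)$ and, by
  Rellich's theorem, strongly in $L^2(D)$. The Dirichlet integral is
  weakly lower semicontinuous, so $u$ minimizes $J$.

\item \emph{The first variation.} The function
  $\beta(t):=t^+\psi_u(t)$ is non-decreasing, and its left and right
  limits satisfy $0\le\beta_-(t)\le\beta_+(t)\le t^+$. For
  $\varphi\in H^1_0(D)$, put
  $\ell(\varphi):=\int_D(f\varphi-\nabla u\cdot\nabla\varphi)\md x$.
  For every real $\varepsilon$, the inequality
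  $J(u)\le J(u+\varepsilon\varphi)$ and \eqref{eq:tangent} give
  \[
    \varepsilon\,\ell(\varphi)
    \le\frac{\varepsilon^2}{2}\int_D|\nabla\varphi|^2\md x
    +\int_D\int_{u}^{u+\varepsilon\varphi}\beta(t)\md t\md x.
  \]
  Take $\varphi\ge0$, divide by $\varepsilon$, and let
  $\varepsilon\to0$ from each side. Dominated convergence, with
  majorant $(|u|+\varphi)\varphi$, yields
  \begin{equation}\label{eq:sandwich}
    \int_D\beta_-(u)\varphi\md x\le\ell(\varphi)
    \le\int_D\beta_+(u)\varphi\md x.
  \end{equation}
  For arbitrary $\varphi\in H^1_0(D)$, applying this to $\varphi^+$
  and $\varphi^-$ gives $|\ell(\varphi)|\le\|u\|_2\|\varphi\|_2$. Thus
  $\ell(\varphi)=\int_Dr\varphi\md x$ for some $r\in L^2(D)$; that is,
  $-\Delta u+r=f$. By \eqref{eq:sandwich},
  \[
    0\le\beta_-(u)\le r\le\beta_+(u)\le u^+\qquad\text{a.e.\ in } D.
  \]
  Set $g=r/u$ where $u>0$, and $g=0$ elsewhere. Then $0\le g\le1$ and
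  $r=gu$, so $u=u_g$.

  By Lemma~\ref{lem:flat}, $u>0$ a.e.\ and all level sets of $u$ are
  null. The monotone function $\beta$ has at most countably many
  discontinuities, so $\beta_-(u)=\beta(u)=\beta_+(u)$ a.e. Therefore
  $gu=\beta(u)=u\,\psi_u(u)$, and $g=\psi_u(u)$ a.e.\ in $D$. \qed
\end{enumerate}

\begin{remark}
  The following explains the choice of $J$, but is not used in the
  proof. By Dirichlet's principle, $-\frac12\Phi(g)$ is the minimum
  over $v\in H^1_0(D)$, $v\ge0$, of
  \[
    \frac12\int_D|\nabla v|^2\md x-\int_Dfv\md x
    +\frac12\int_Dgv^2\md x.
  \]
  Problem \eqref{eq:problem} asks us to maximize this minimum over
  $g\in\cR$. If we maximize over $g$ first, the Hardy--Littlewood
  inequality, which is sharp, turns the last term into $P(v)$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Assumption {\bf A1} enters only through Lemma~\ref{lem:flat}. Without
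it, Section~\ref{sec:proof} still produces a function $0\le g\le1$
whose state $u$ satisfies $\beta_-(u)\le gu\le\beta_+(u)$. The rest of
the proof uses only that $u\ge0$ and that the level sets of this one
function are null. Any other condition on the data that excludes flat
sections of $u$ therefore gives the conclusions of
Theorem~\ref{thm:main} by the same argument.

\end{document}
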